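# Strike-Uniform Accuracy of Arbitrage Tests for Basket Strangles and Symmetric Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of two elementary no arbitrage tests on $n$ real-valued assets, uniformly in the number of options and in their strikes. First, basket strangle quotes that pass a linear programming test are bracketed by the prices in one model $X$ and in its rescaling $X/D$. The worst-case factor $D$ lies between $n$ and $120n^2$, and equals $(\log n)^{3+o(1)}$ for strangles on spreads. Second, if no basket call (with weights of any sign) costs more under a law $X$ than under a symmetric law $Y$, then $X/(240n^2)$ and $Y$ are the marginals of a martingale. The symmetry restrictions cannot be removed: for call quotes, or for skewed $Y$, no finite factor exists with three assets.

**Keywords:** Arbitrage, basket options, spread options, convex order, lift zonoids, metric embeddings.

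## 1 Introduction

Option prices are free of arbitrage when a state price measure reproduces them. With several assets, deciding whether such a measure exists is NP-hard, so in practice one checks necessary conditions: prices must be convex in weights and strike, and must increase with maturity. A failed check exhibits an arbitrage. We ask what a successful check proves.

For one asset, these conditions are essentially sufficient (Davis and Hobson 2007). For several assets, Bertsimas and Popescu (2002) proved hardness, and d'Aspremont and El Ghaoui (2006) turned convexity into a linear programming relaxation. Our starting point is d'Aspremont (2005), which proposes semidefinite tests on products of payoffs under a compact support assumption; see also Henrion et al. (2021). That paper does not quantify the precision lost by a tractable test. It also leaves open the problem of finding tractable conditions for a martingale with given marginals.

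By Strassen (1965), such a martingale exists when the marginals increase in convex order. Calendar spreads on baskets only test the lift zonoid order, which is strictly weaker (Koshevoy and Mosler 1998, Pinelis 2025), even among radial laws (Guéant 2026). There are positive results in special cases. Van Handel (2025) recovers convex order up to a universal constant when the larger law is Gaussian. Latała and Nayar (2020) compare weak and strong moments of arbitrary vectors, one moment at a time. To our knowledge, no factor depending only on the dimension was known for general symmetric laws.

We obtain such a factor for both tests. The table gives the worst-case factor for the one period test. Its first row follows from John (1948), Bourgain (1985) and Linial, London and Rabinovich (1995). Its second row is proved here.

| Quotes | Baskets | Spreads |
|---|---|---|
| At-the-money straddles | $\Theta(\sqrt n)$ | $\Theta(\log n)$ |
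| Strangles at arbitrary strikes | between $n$ and $120n^2$ | $(\log n)^{3+o(1)}$ |

The difficulty is that a scenario added to fit a remote strike also raises prices at nearer strikes. Fitting one probability level at a time therefore produces an error that grows with the number of levels. We control all levels together.

The rest of this section defines the market and the test. Section 2 treats baskets, martingales and the role of symmetry. Section 3 treats spreads.

### 1.1 One Period Model

Interest rates are zero, and $x\in\mathbb R^n$ lists the asset payoffs minus their forward prices. We impose no sign constraint on assets or basket weights. A *strangle* with weights $w\in\mathbb R^n$ and strike $K\ge0$ pays $(|w\cdot x|-K)^+$. It is a call plus a put, struck symmetrically around the forward. A *model* is an integrable random vector $X$, with prices
$$S_X(w,K)=\mathbf E(|w\cdot X|-K)^+ .$$
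Multiplying $X$ by an independent random sign preserves these prices. It also makes $X$ *symmetric* ($X$ and $-X$ have the same law), so that $X$ matches the forwards.

The market quotes prices $p_j\ge0$ for strangles $(w_j,K_j)$, $j=1,\dots,m$. The *distortion* of these quotes is the infimum of the numbers $D\ge1$ for which some model satisfies
$$S_{X/D}(w_j,K_j)\le p_j\le S_X(w_j,K_j),\qquad j=1,\dots,m. \tag{1}$$
Thus one model explains every quote up to a volatility multiplier in $[1/D,1]$.

### 1.2 The Convexity Test

We adapt the relaxation of d'Aspremont and El Ghaoui (2006) to strangles. The quotes *pass the convexity test* if, for each $j$, there are $z_j\in\mathbb R^n$ and $t_j\in[0,1]$ such that
$$w_j\cdot z_j-t_jK_j=p_j,\qquad |w_i\cdot z_j|-t_jK_i\le p_i\quad(i=1,\dots,m).$$
This is a linear program of polynomial size. By duality, it is infeasible exactly when some $w_j$ can be written as $\sum_i\lambda_iw_i$ with
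$$\sum_i|\lambda_i|p_i+\Big(\sum_i|\lambda_i|K_i-K_j\Big)^+<p_j .$$
The left side is the cost of a portfolio of strangles and cash that dominates strangle $j$, so a failure is an arbitrage.

Equivalently, the quotes pass if and only if they are values of an *envelope*, meaning a finite maximum
$$P(w,K)=\max_j\,(|w\cdot z_j|-t_jK)^+,\qquad t_j\in[0,1]. \tag{2}$$

## 2 Approximate No Arbitrage Conditions

We first reduce the construction of a model to a problem about increasing sequences of seminorms. We then solve that problem and apply the solution to one and two dates.

### 2.1 Layering a Sequence of Seminorms

**Definition 1.** Let $N_0\le\dots\le N_q$ be seminorms on $\mathbb R^n$ and let $\mathcal W\subset\mathbb R^n$. An *$A$-layering on $\mathcal W$* is a family of bounded random vectors $V_0,\dots,V_q$ such that, for all $k$ and all $w\in\mathcal W$,
$$|w\cdot V_k|\le AN_k(w)\ \text{ a.s.},\qquad N_k(w)\le\sum_{i\le k}\mathbf E|w\cdot V_i|\le AN_k(w).$$

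Consider an envelope (2) with all $t_j>0$. Set $\tau_k=2^{k-q}$ for $0\le k\le q$, where $q$ is large enough that $\tau_0\le\min_jt_j$. Define
$$N_k(w)=\max_j\,\min(1,\tau_k/t_j)\,|w\cdot z_j| . \tag{3}$$
Comparing terms gives the first inequality below. Choosing $k$ with $\tau_k\le t_j<2\tau_k$ gives the second:
$$\max_k\,(N_k(w)-\tau_kK)^+\le P(w,K)\le\max_k\,(2N_k(w)-\tau_kK)^+ . \tag{4}$$

**Lemma 2.** *If the seminorms (3) have an $A$-layering on $\mathcal W$, there is a bounded symmetric $X$ with $S_{X/(6A)}\le P\le S_X$ on $\mathcal W\times[0,\infty)$.*

**Proof.** With probability $\tau_k/2$, let $X$ be a copy of $4V_k/\tau_k$ with a random sign. With the remaining probability, let $X=0$. For $c>0$,
$$S_{cX}(w,K)=\sum_k\mathbf E\big(2c|w\cdot V_k|-\tau_kK/2\big)^+ .$$
For $c=1$, the terms up to index $k$ sum to at least $2N_k(w)-\tau_kK$. Hence $S_X\ge P$ by (4).

For $c=1/(6A)$, term $k$ vanishes unless $\tau_kK<2N_k(w)/3$. If there is such an index, let $k$ be the largest. The whole sum is then at most $N_k(w)/3\le N_k(w)-\tau_kK\le P(w,K)$. ∎

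The next proposition is the central step, because its constant does not depend on $q$. The proof uses the Riccati identity of recursive least squares. Its potential plays a role similar to that of Hankel singular values in the gain bounds of Boyd and Doyle (1987).

**Proposition 3.** *Every sequence $N_0\le\dots\le N_q$ of polyhedral seminorms on $\mathbb R^n$ has a $20n^2$-layering on $\mathbb R^n$.*

**Proof.** Put $A=20n^2$. Write $N_k$ as the support function of a symmetric polytope $B_k$, so that $B_0\subset\dots\subset B_q$. We may assume that $B_0$ has interior: otherwise add $\varepsilon[-1,1]^n$ to each $B_k$ and take weak limits as $\varepsilon\to0$. Let $\mathcal Y_k$ be the vertex set of $\{N_k\le1\}$. The norm with unit ball $B_k$ is $\|v\|_k=\max_{y\in\mathcal Y_k}|y\cdot v|$.

*Step 1: duality.* Let $\mathcal C$ be the convex set of tuples $(\mu_0,\dots,\mu_q)$ of finite positive measures, with $\mu_k$ supported on $B_k$, that satisfy
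$$N_k(w)\le\sum_{i\le k}\int|w\cdot v|\,d\mu_i(v)\qquad\text{for all }w,k .$$
It suffices to find a member of $\mathcal C$ for which the finitely many quantities
$$\mu_k(B_k),\qquad \sum_{i\le k}\int|y\cdot v|\,d\mu_i(v)\quad(y\in\mathcal Y_k) \tag{5}$$
are all less than $A$. Indeed, the second bound then holds on all of $\{N_k\le1\}$ by convexity. We take $V_k=Av$, where $v$ has law $\mu_k/A$ completed by an atom at zero.

Suppose there is no such member. By separation, some convex combination of the quantities (5) is at least $A$ throughout $\mathcal C$. These quantities are nonnegative. After a small perturbation we therefore have strictly positive weights $\lambda_k$ and $\nu_{k,y}$, summing to one, whose combination is at least $19.9n^2$ on $\mathcal C$. We construct a member of $\mathcal C$ that contradicts this.

*Step 2: a time axis.* There is a probability measure $\pi_k$ on $\mathcal Y_k$ with
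$$\|v\|_k^2\le n\sum_y\pi_k(y)(y\cdot v)^2 . \tag{6}$$
This is the classical bound of Kiefer and Wolfowitz (1960). If $\pi_k$ maximizes the determinant of $Q=\sum_y\pi_k(y)yy^T$, optimality gives $y^TQ^{-1}y\le n$ on $\mathcal Y_k$, and (6) follows from Cauchy–Schwarz.

Define a step function $y:[0,L]\to\mathbb R^n$ by concatenating stages $0,\dots,q$. Stage $k$ starts at time $s_k$, with $s_0=0$, and consists of the following intervals in order:

1. an interval of length $\lambda_k$ on which the function is zero;
2. for each $y\in\mathcal Y_k$, an interval of length $\lambda_k\pi_k(y)$ on which it equals $y$;
3. for each $y\in\mathcal Y_k$, an interval of length $\nu_{k,y}$ on which it equals $y$.

Then $L\le2$. Moreover, $|y(u)\cdot f|\le1$ whenever $f\in B_k$ and $u\ge s_k$. For $0\le t\le s_q$, set
$$R_t=\int_t^Ly(u)y(u)^Tdu,\quad H_t=\int_t^L(u-t)^2y(u)y(u)^Tdu,\quad M_t(v)=\int_t^L|y(u)\cdot v|\,du .$$
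Both matrices are positive definite, since $\mathcal Y_q$ spans $\mathbb R^n$.

*Step 3: a quadratic bound on costs.* For each $t$, choose a basis $b_1,\dots,b_n$ in which the quadratic forms $R_t$ and $H_t$ have matrices $I$ and $\operatorname{diag}(\rho_i^2)$. Here $0<\rho_i\le L-t$. For $v=\sum_ia_ib_i$, put $\gamma_t(v)=\sum_i\rho_ia_i^2$. This form does not depend on the choice of basis.

By Cauchy–Schwarz,
$$M_t(b_i)^2\le\int_t^L\Big(1+\frac{(u-t)^2}{\rho_i^2}\Big)(y(u)\cdot b_i)^2du\int_0^\infty\frac{du}{1+u^2/\rho_i^2}=\pi\rho_i .$$
Consequently
$$M_t(v)^2\le\pi n\,\gamma_t(v). \tag{7}$$

Let $T_{ij}=\int_t^L(u-t)(y(u)\cdot b_i)(y(u)\cdot b_j)\,du$. The functions $y(\cdot)\cdot b_i$ are orthonormal on $[t,L]$, so Bessel's inequality gives $T^2\preceq\operatorname{diag}(\rho_i^2)$. Since $T\succeq0$ and the matrix square root is monotone, $T\preceq\operatorname{diag}(\rho_i)$.

If $t\le s_k$, then $u-t\ge\lambda_k$ on the second part of stage $k$. With (6), this gives
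$$\lambda_k^2\|v\|_k^2\le n\,a^TTa\le n\,\gamma_t(v),\qquad t\le s_k. \tag{8}$$

*Step 4: a potential.* Let $v_t=R_t^{-1}y(t)=\sum_i(y(t)\cdot b_i)b_i$, and let
$$\Phi(t)=\operatorname{tr}\,(R_t^{-1}H_t)^{1/2}=\sum_i\rho_i .$$
The function $\Phi$ is continuous and piecewise smooth. In the basis $(b_i)$, held fixed at time $t$, we have $R'_{ii}=-(y(t)\cdot b_i)^2$ and $H'_{ii}=-2T_{ii}$. Therefore
$$\Phi'(t)=\sum_i\frac{H'_{ii}-\rho_i^2R'_{ii}}{2\rho_i}=\frac{\gamma_t(v_t)}2-\sum_i\frac{T_{ii}}{\rho_i}\ge\frac{\gamma_t(v_t)}2-n .$$

Define a measure $\sigma$ on pairs $(t,v)$ as the sum of two parts. The first is the image of Lebesgue measure on $(0,s_q]$ under $t\mapsto(t,v_t)$. The second consists of unit atoms at the $n$ pairs $(0,b_i)$, using the basis at time zero. Then
$$\int\gamma_t(v)\,d\sigma\le\Phi(0)+2\big(\Phi(s_q)-\Phi(0)\big)+2ns_q\le2nL\le4n . \tag{9}$$

*Step 5: the measures.* We have $R_0^{-1}=\sum_ib_ib_i^T$ and $(R_t^{-1})'=v_tv_t^T$. Hence $R_s^{-1}=\int_{t\le s}vv^Td\sigma$. For $f\in B_k$ and $t\le s_k$,
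$$|v^TR_{s_k}f|=\Big|\int_{s_k}^L(y(u)\cdot v)(y(u)\cdot f)\,du\Big|\le M_t(v).$$
Writing $f=R_{s_k}^{-1}R_{s_k}f$ and maximizing $w\cdot f$ over $B_k$, we obtain
$$N_k(w)\le\int_{t\le s_k}M_t(v)\,|w\cdot v|\,d\sigma . \tag{10}$$

Let $k(t)$ be the least $k$ with $t\le s_k$. Let $\mu_k$ be the image under $(t,v)\mapsto v/\|v\|_k$ of the measure $M_t(v)\|v\|_k\,d\sigma$, restricted to $\{k(t)=k,\ v\ne0\}$. By (10), this tuple belongs to $\mathcal C$.

The third parts of the stages give $\sum_{k\ge k(t)}\sum_y\nu_{k,y}|y\cdot v|\le M_t(v)$. By (7), (8) and (9), the weighted combination of the quantities (5) is therefore at most
$$\int M_t(v)\big(M_t(v)+\lambda_{k(t)}\|v\|_{k(t)}\big)\,d\sigma\le4(\pi+\sqrt\pi)n^2<19.7n^2 .$$
This is the required contradiction. ∎

### 2.2 Main Result: Basket Strangles

**Theorem 4.** *Any finite set of basket strangle quotes on $n$ assets that passes the convexity test has distortion at most $120n^2$. Moreover, every envelope (2) with all $t_j>0$ admits a bounded symmetric $X$ such that*
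$$S_{X/(120n^2)}(w,K)\le P(w,K)\le S_X(w,K)\qquad\text{for all }w\in\mathbb R^n,\ K\ge0 .$$

**Proof.** The second assertion combines Lemma 2 and Proposition 3.

For the first, represent the quotes by an envelope and replace each vanishing $t_j$ by a sufficiently small positive number. At quote $i$, the new envelope lies between $(1-\varepsilon)p_i$ and $p_i$. Apply the second assertion to it. Since $S_{cX}\ge cS_X$ for $c\ge1$, the model $X/(1-\varepsilon)$ satisfies (1) with $D=120n^2/(1-\varepsilon)$. Let $\varepsilon\to0$. ∎

### 2.3 Martingales with Given Marginals

Strassen (1965) shows that integrable vectors $X,Y$ admit a coupling with $\mathbf E[Y\mid X]=X$ if and only if $\mathbf E\varphi(X)\le\mathbf E\varphi(Y)$ for every convex $\varphi:\mathbb R^n\to\mathbb R$. Up to a rescaling, we can replace these convex payoffs by basket calls.

**Theorem 5.** *Let $X,Y$ be integrable random vectors in $\mathbb R^n$, with $Y$ symmetric. Suppose that*
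$$\mathbf E(w\cdot X-K)^+\le\mathbf E(w\cdot Y-K)^+\qquad\text{for all }w\in\mathbb R^n,\ K\in\mathbb R. \tag{11}$$
*Then $X$ and $Y$ admit a coupling with $\mathbf E[Y\mid X]=X/(240n^2)$.*

**Proof.** Letting $K\to-\infty$ in (11) gives $\mathbf EX=0$. Also, (11) implies $S_X\le S_Y$. We now exchange the roles of weights and assets. For any model $Z$ and any $D>0$, Fubini's theorem gives
$$\mathbf E\,S_Z(X,K)=\mathbf E\,S_X(Z,K)\le\mathbf E\,S_Y(Z,K)=\mathbf E\,S_{Z/D}(DY,K). \tag{12}$$

Set $D=120n^2$ and consider $\psi(x)=\max_j(|z_j\cdot x|-c_j)^+$, with finitely many $c_j>0$. Then $\psi(x)=P(x,K)$ for the envelope with $t_j=c_j/K$, where $K=\max_jc_j$. Theorem 4 provides $Z$ with $S_{Z/D}(x,K)\le\psi(x)\le S_Z(x,K)$ for all $x$. By (12),
$$\mathbf E\psi(X)\le\mathbf E\psi(DY).$$
Every even convex function vanishing at zero is an increasing limit of such functions. The inequality extends to it by monotone convergence.

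Now let $\varphi$ be convex. Both means are zero, so we may subtract an affine function and assume $\varphi\ge\varphi(0)=0$. Taking $\psi(x)=\varphi(x)+\varphi(-x)$ gives
$$\mathbf E\varphi(X)\le\mathbf E\psi(DY)=2\,\mathbf E\varphi(DY)\le\mathbf E\varphi(2DY).$$
Apply Strassen's theorem to $X$ and $2DY$. ∎

Both factors must grow at least linearly with the dimension.

**Proposition 6.** *Let $1\le\kappa<n$. There are finitely supported symmetric $X,Y$ in $\mathbb R^n$ that satisfy (11) but admit no coupling with $\mathbf E[Y\mid X]=X/\kappa$. There are also strangle quotes on $n$ assets that pass the convexity test and have distortion at least $\kappa$.*

**Proof.** Let $R$ be large, and let $e_k$ denote the coordinate vectors. All signs below are uniform.

- Let $X=\pm R^ke_k$ with probability $R^{-k}$, for $1\le k\le n$.
- Let $Y=\pm R^ke_{k+1}$ with probability $R^{-k}$, for $1\le k<n$. With probability $R^{-n}$, let $Y=R^n\xi$, where $\xi$ is uniform on $\{-1,1\}^n$.

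Both vectors vanish otherwise. Their strangle prices are
$$S_X=\sum_{i}(|w_i|-R^{-i}K)^+,\qquad S_Y=\sum_{i\ge2}(|w_i|-R^{1-i}K)^++\mathbf E(|w\cdot\xi|-R^{-n}K)^+ .$$
If $S_X>0$, let $k$ index its first nonzero term. Telescoping the strikes and using $\mathbf E|w\cdot\xi|\ge|w_k|$, we get
$$S_X\le|w_k|-R^{-n}K+\sum_{i>k}(|w_i|-R^{1-i}K)^+\le S_Y .$$
Symmetry and put-call parity now give (11).

For $\varphi(x)=\max_k(|x_k|-\kappa R^{k-1})^+$ and $R$ large,
$$\mathbf E\varphi(X)=n(1-\kappa/R)>\kappa\ge\mathbf E\varphi(\kappa Y). \tag{13}$$
Jensen's inequality therefore excludes the coupling.

Finally, quote the price $\varphi(w)$ at strike $K=\kappa R^n$, for each $w$ in the support of $X$ or of $\kappa Y$. These quotes are values of an envelope. If a model $Z$ satisfied (1) with $D=\kappa$, then (12) would contradict (13). ∎

### 2.4 The Role of Symmetry

Write $C_Z(w,K)=\mathbf E(w\cdot Z-K)^+$ for call prices. A maximum of such functions over centered models is still convex and homogeneous in $(w,K)$. It also satisfies put-call parity and the usual slope bounds.

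**Theorem 7.** *Let $n=3$ and $\kappa\ge1$.*

*(i) There are centered, finitely supported $X,Y$ that satisfy (11) but admit no coupling with $\mathbf E[Y\mid X]=X/\kappa$.*

*(ii) There are finitely many centered models $Z^i$ and finitely many calls $(w,K)$ such that no model $Z$ satisfies $C_{Z/\kappa}\le\max_iC_{Z^i}\le C_Z$ on these calls.*

**Proof.** Fix an integer $N>\max(\kappa,2)$ and put $\alpha=2\pi/N$. For $1\le i\le N$, let
$$u_i=(\cos i\alpha,\ \sin i\alpha,\ 1),\qquad x_i=\frac{(\cos i\alpha,\ \sin i\alpha,\ -\cos\alpha)}{1-\cos\alpha}.$$
Then $u_i\cdot x_i=1$, and $u_j\cdot x_i\le0$ for $j\ne i$. Hence the Lipschitz function $\sum_i(w\cdot x_i)^+-(w\cdot e_3)^+$ is nonpositive on the cone generated by the $u_i$.

The distance from $w$ to this cone is the maximum of $w\cdot y$ over vectors $y$ of norm at most one in the polar cone. The polar cone is finitely generated. Scaling its generators, we obtain $y_1=e_3$ and polar vectors $y_2,\dots,y_{N'}$ with
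$$\sum_i(w\cdot x_i)^+\le\sum_l(w\cdot y_l)^+\qquad\text{for all }w .$$

Let $X=x_i/\varepsilon$ with probability $\varepsilon$ for each $i$, and let $X=b$ otherwise. Let $Y=N'y_l/\varepsilon$ with probability $\varepsilon/N'$ for each $l$, let $Y=2b$ with probability $1/2$, and let $Y=b'$ otherwise. Choose $b,b'$ to center both vectors. They remain bounded as $\varepsilon\to0$.

For $K\ge0$ we have $(w\cdot b-K)^+\le\frac12(2w\cdot b-K)^+$, and
$$\sum_i(w\cdot x_i-\varepsilon K)^+\le\Big(\sum_i(w\cdot x_i)^+-\varepsilon K\Big)^+\le\sum_l(w\cdot y_l-\varepsilon K/N')^+ .$$
This proves (11) for $K\ge0$, and parity gives it for $K<0$.

Let $\varphi(x)=\max_i(u_i\cdot x-c)^+$. Choose $c>0$, independent of small $\varepsilon$, so that $\varphi(2\kappa b)=\varphi(\kappa b')=0$. Only $y_1$ contributes to $\mathbf E\varphi(\kappa Y)$. For small $\varepsilon$,
$$\mathbf E\varphi(X)\ge N(1-\varepsilon c)>\kappa\ge\mathbf E\varphi(\kappa Y),$$
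which proves (i).

For (ii), let $Z^i=u_i/t$ with probability $t$, and $Z^i=-u_i/(1-t)$ otherwise. Take $K=c/t$, and let $w$ range over the supports of $X$ and $\kappa Y$. For small $t$, we have $\max_iC_{Z^i}(w,K)=\varphi(w)$ on this finite set. Inequality (12) also holds with calls in place of strangles. A model $Z$ as in (ii) would therefore give $\mathbf E\varphi(X)\le\mathbf E\varphi(\kappa Y)$, a contradiction. ∎

## 3 Spread Options

We now restrict the weights to $\mathcal W=\{e_u-e_v\}$. For straddles alone, fitting a model exactly amounts to embedding a metric in $L_1$, which is NP-hard (Avis and Deza 1991). The convexity test is nevertheless accurate to a polylogarithmic factor at all strikes, and we determine the exponent.

**Theorem 8.** *Let $D_n$ be the supremum of the distortion over finite sets of spread strangle quotes on $n$ assets that pass the convexity test. There are absolute constants $c,C>0$ such that, for all large $n$,*
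$$c\,\frac{(\log n)^3}{\log\log n}\le D_n\le C(\log n)^3\log\log n .$$

### 3.1 The Upper Bound

On spreads, the seminorms (3) become pseudometrics $d_0\le\dots\le d_q$ on the set of assets. We need random partitions that are refined as distances grow. The lemma below combines the radius selection of Seymour (1995) with the exponential radii of Bartal (1996). Related decompositions appear in Forster, Goranci and Henzinger (2021).

Put $h=\lceil\log_2\log_2n\rceil$ and $\Lambda=264\,h\ln n$.

**Lemma 9.** *Let $n\ge4$ and $r>0$. There are random partitions $\mathcal P_0,\dots,\mathcal P_q$, each refining the previous one, such that the cells of $\mathcal P_k$ have $d_k$-diameter at most $r$. For each $u$, the following holds with probability at least $3/4$: for every $k$, the closed $d_k$-ball of radius $r/\Lambda$ around $u$ lies in one cell of $\mathcal P_k$.*

**Proof.** Put $\eta=r/\Lambda$ and $\omega=r/(2h)$. Start with a single cell. At stage $k$, while some cell $U$ has $d_k$-diameter above $r$, split it as follows.

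Two points of $U$ have disjoint closed balls of radius $r/2$. One of these balls, centered at $a$, contains at most half of $U$. The function
$$x(\rho)=\ln\frac{|U|}{|U\cap B(a,\rho)|}$$
is nonincreasing on $[0,r/2]$, with values in $[\ln2,\ln n]$. Since $2^h\ln2\ge\ln n$, there is a subinterval $[\rho_0,\rho_0+\omega]$ with $x(\rho_0)\le2x$, where $x=x(\rho_0+\omega)$. Draw $R$ in this subinterval with density $p(\rho)$ proportional to $e^{-\beta\rho}$, where $\beta=3x/\omega$. Split off $U\cap B(a,R)$.

Fix $u\in U$ and put $d=d_k(a,u)$. Let $\zeta$ be the decrease in the logarithm of the size of the cell of $u$. We have $\zeta\ge x$ if $R\ge d$, and $\zeta\ge e^{-2x}$ in every case.

The split can separate $u$ from a point within distance $\eta$ only if $|R-d|\le\eta$. On the subinterval,
$$p(\rho)=\beta\Big(\mathbf P(R\ge\rho)+\frac{e^{-3x}}{1-e^{-3x}}\Big).$$
Since $\beta\eta\le1$, this density varies by at most a factor $e$ over a distance $\eta$. Comparing it with its value at the point of the subinterval nearest to $d$ gives
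$$\mathbf P(|R-d|\le\eta)\le\frac{6e\eta}{\omega}\Big(x\,\mathbf P(R\ge d)+\frac87xe^{-3x}\Big)\le\frac{33\eta}{\omega}\,\mathbf E\zeta .$$

This estimate holds conditionally on all previous splits, and the decreases $\zeta$ sum to at most $\ln n$. The probability that any split cuts the current ball around $u$ is thus at most $33\eta\ln n/\omega=1/4$. Balls shrink as $k$ increases, so the lemma follows. ∎

**Proof of the upper bound in Theorem 8.** By Lemma 2 and the perturbation used for Theorem 4, it suffices to construct an $O(\Lambda\log^2n)$-layering on $\mathcal W$. We use randomly signed distances to cell boundaries, as in Rao (1999).

Let $r$ range over finitely many integer powers of two, chosen so that every positive $d_k(u,v)$ lies in some interval $(2r,4r]$. Let $d_k^r$ be the shortest path pseudometric with edge lengths $(d_k(u,v)-r/n)^+$. It increases with $k$, satisfies $d_k-r\le d_k^r\le d_k$, and vanishes where $d_k\le r/n$. Therefore
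$$\sum_r\min\big(r,d_k^r(u,v)\big)\le(3+\log_2n)\,d_k(u,v). \tag{14}$$

For each $r$, apply Lemma 9 to $(d_k^r)_k$, and let $\mathcal P_{-1}$ be the trivial partition. Within each cell of $\mathcal P_{k-1}$, call all cells of $\mathcal P_k$ *new* except one of largest size. A new cell has at most half the size of its parent. For each $r$, a point thus belongs to at most $\log_2n$ new cells over all stages.

For a new cell $U$ at scale $r$ and stage $k$, put $g_U(u)=\min\big(r/\Lambda,\,d_k^r(u,U^c)\big)$. This function vanishes outside $U$ and is $1$-Lipschitz for $d_k^r$. Attach an independent random sign $\varepsilon_U$ to each new cell at each scale, and define
$$V_k(u)=8\Lambda\sum_r\ \sum_{U\text{ new at }(r,k)}\varepsilon_U\,g_U(u).$$
By (14), every realization satisfies
$$\sum_{i\le k}|V_i(u)-V_i(v)|\le16\Lambda\log_2n\,(3+\log_2n)\,d_k(u,v).$$
This gives both upper bounds in Definition 1.

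For the lower bound, suppose $2r<d_k(u,v)\le4r$. Then $d_k^r(u,v)>r$, so $u$ and $v$ are first separated at scale $r$ at some stage $i\le k$. One of their two cells, say $U$, is new at that stage.

With probability at least $1/2$, the event of Lemma 9 holds for both points. In that case $|g_U(u)-g_U(v)|=r/\Lambda$, and the average of $|V_i(u)-V_i(v)|$ over $\varepsilon_U$ is at least $8r$. Hence
$$\sum_{i\le k}\mathbf E|V_i(u)-V_i(v)|\ge4r\ge d_k(u,v). \qquad ∎$$

### 3.2 The Lower Bound

Call $\delta$ an *$L_1$ pseudometric* if $\delta(u,v)=\mathbf E|F_u-F_v|$ for some integrable random vector $F$. Widely separated strikes force a model to split into such pieces.

**Lemma 10.** *Given pseudometrics $d_1\le\dots\le d_q$ on $n$ points and $D_0\ge1$, there are spread quotes that pass the convexity test and have the following property. If (1) holds with $D\le D_0$, then there are $L_1$ pseudometrics $\delta_1,\dots,\delta_q$ with*
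$$d_k-1\le\sum_{i\le k}\delta_i\le Dd_k+1\qquad\text{for all }k. \tag{15}$$

**Proof.** Let $\Delta\ge1$ bound all distances. Put $\varepsilon=(2nD_0\Delta)^{-2}$ and $t_k=\varepsilon^{2(q+1-k)}$ for $k\le q+1$. Quote
$$P(e_u-e_v,K)=\max_{k\le q}\,(d_k(u,v)-t_kK)^+$$
at the strikes $0$, $a_k=\varepsilon/t_k$ and $b_k=\Delta/t_{k+1}$. These are values of the envelope generated by the vectors $d_k(a,\cdot)$, over all points $a$, with slopes $t_k$. The quote at $a_k$ is at least $d_k(u,v)-\varepsilon$. The quote at $b_k$ is at most $d_k(u,v)$.

Let $X$ satisfy (1), and put $M=\max_{u,v}|X_u-X_v|$. The straddle quotes give $\mathbf EM\le n^2D\Delta$. Since $a_k$ decreases in $k$, the equations
$$\sum_{i\le k}\delta_i(u,v)=\mathbf E\big[|X_u-X_v|\,\mathbf 1_{M>a_k}\big]$$
define $L_1$ pseudometrics. The right side is at least $S_X(e_u-e_v,a_k)\ge d_k(u,v)-1$. It is at most
$$D\,S_{X/D}(e_u-e_v,b_k)+Db_k\,\mathbf P(M>a_k)\le Dd_k(u,v)+n^2D^2\Delta^2\varepsilon ,$$
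and the last term is less than one. ∎

**Proof of the lower bound in Theorem 8.** The three logarithms come from expansion, from a sequence of quotients, and from repetition across distance scales. Quotients of binary groups were used as obstructions to $L_1$ embeddings by Khot and Naor (2006).

*Expansion.* Let $\ell$ be large and let $\Gamma=\mathbb F_2^\ell$. There is a multiset $G$ of $8\ell$ elements of $\Gamma$ such that every nontrivial character equals $-1$ on at least a quarter of $G$. Indeed, by Hoeffding's inequality a random choice fails with probability at most $2^\ell e^{-\ell}<1$.

For $F:\Gamma\to\mathbb R$ and $z\in\Gamma$, Fourier expansion gives
$$\mathbf E_x\big(F(x+z)-F(x)\big)^2\le4\operatorname{Var}F\le4\,\mathbf E_{x,g}\big(F(x+g)-F(x)\big)^2,$$
where $x\in\Gamma$ and $g\in G$ are uniform. Apply this to indicators of level sets and integrate. Every $L_1$ pseudometric on $\Gamma$ then satisfies
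$$\mathbf E_x\,\delta(x,x+z)\le4\,\mathbf E_{x,g}\,\delta(x,x+g). \tag{16}$$

*Quotients.* The multiset $G$ spans $\Gamma$, so its word metric $\rho$ has diameter at most $\ell$. For a small absolute $c_0>0$, a ball of radius $c_0\ell$ has at most $\sum_{i\le c_0\ell}\binom{8\ell}{i}\le2^{\ell/2}$ points.

Put $b=\lfloor\ell/2\rfloor$. By counting, we can choose $z_1,\dots,z_b$ successively so that $\rho(z_i,W_{i-1})>c_0\ell$, where $W_i=\operatorname{span}(z_1,\dots,z_i)$. Define
$$\rho_i(x,x')=\rho(x+x',W_{b-i}),\qquad 0\le i\le b .$$
These pseudometrics increase with $i$ and are bounded by $\rho$. For $i\ge1$ and $z=z_{b-i+1}$,
$$\rho_{i-1}(x,x+z)=0,\qquad\rho_i(x,x+z)>c_0\ell . \tag{17}$$
Let $\iota_i(x)=\rho_i(x,\cdot)$, so that $\|\iota_i(x)-\iota_i(x')\|_\infty=\rho_i(x,x')$.

*Scales.* Put $L=\ell^4$ and $J=\lfloor\ell/\log_2\ell\rfloor$. The assets are the triples $(x,g,a)\in\Gamma\times G\times\{0,\dots,L^J\}$. There are at most $2^{6\ell}$ of them. A *step* is a pair $(x,g,a),(x,g,a+1)$.

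For $1\le j\le J$ and $1\le i\le b$, set
$$\Psi_{j,i}(x,g,a)=L^j\big[(1-\theta)\iota_i(x)+\theta\iota_i(x+g)\big],\qquad\theta=\operatorname{dist}(a/L^j,2\mathbb Z).$$
Order the pairs $(j,i)$ lexicographically, and define
$$d_{j,i}(u,v)=\max_{(j',i')\le(j,i)}\|\Psi_{j',i'}(u)-\Psi_{j',i'}(v)\|_\infty .$$
Every step has length at most one in each of these pseudometrics. Apply Lemma 10 with $D_0=\ell^3$, and suppose that (1) holds with $D\le\ell^3$.

Fix $(j,i)$, and write $\delta=\delta_{j,i}$ and $E=D\ell L^{j-1}+1\le2L^j$. Call $(x,g,a)$ an *anchor* if $L^j$ divides $a$. Its *label* is $x$ when $a/L^j$ is even, and $x+g$ otherwise. Choose one anchor $\hat x$ with each label $x$.

The maps with $j'<j$ contribute at most $\ell L^{j-1}$ to any distance. By (15), anchors with equal labels are therefore at $\delta$-distance at most $E$.

Take $z$ as in (17) and consider the pair $\hat x,\widehat{x+z}$. By (15), the pseudometrics preceding $\delta$ sum to at most $E$ on this pair. Including $\delta$, they sum to at least $c_0\ell L^j-1$. Thus (16) gives
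$$\mathbf E_{x,g}\,\delta(\hat x,\widehat{x+g})\ge(c_0\ell L^j-1-E)/4 .$$

The path indexed by $(x,g)$ splits into blocks of $L^j$ steps. Each block joins anchors labeled $x$ and $x+g$, so its steps have total $\delta$-length at least $\delta(\hat x,\widehat{x+g})-2E$. For large $\ell$, the average $\delta$-length of a step is consequently at least
$$c_0\ell/4-3E/L^j\ge c_0\ell/8 .$$

Sum over all $Jb$ pairs $(j,i)$ and apply (15) to the steps. This gives $D+1\ge Jb\,c_0\ell/8$, so the distortion is at least a constant times $\ell^3/\log\ell$. For a given $n$, take $\ell=\lfloor(\log_2n)/6\rfloor$ and add unquoted assets. ∎

## 4 Conclusion

Convexity conditions on strangles, and calendar conditions with a symmetric terminal law, are sufficient for a model to exist up to a rescaling that depends only on the number of assets. For spread strangles we have determined this factor up to powers of $\log\log n$. For general baskets we have not determined its exponent, which lies between one and two. With unrestricted skew, neither test has such a guarantee once there are three assets.
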